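# Infeasibility Detection with an Optimal Number of Evaluations in Convex Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many function and subgradient evaluations are needed to solve a convex mixed-integer nonlinear program or detect that it is infeasible. Suppose there are $p$ integer variables, with at most $N$ joint values, and $d$ bounded continuous variables. We present a penalty cutting-plane method that reaches relative accuracy $\epsilon$ in $O(2^p(\log N+d\log(1/\epsilon)))$ evaluations, without assuming feasibility or a constraint qualification. For $p,d\ge1$, $N\ge4^{p+1}$ and $\epsilon<1/20$, this worst-case bound is optimal among deterministic methods, up to an absolute constant. It improves the bound of the centerpoint method by a factor of order $d$. The same improvement would follow from a conjecture of Oertel, which we neither use nor prove. For strongly convex problems with Lipschitz Hessians, a second-order method needs $O(2^p\log\log(1/\epsilon))$ evaluations as $\epsilon\to0$, which is also optimal. The bounds count evaluations, not arithmetic operations.

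## 1 Introduction

A solver for mixed-integer nonlinear programs spends much of its time on continuous subproblems that have no feasible point. This observation led Byrd, Curtis and Nocedal [8] to ask for a single iteration that is fast on both feasible and infeasible problems. They answered the question locally, for one regular continuous problem, with a penalty-SQP method. Burke, Curtis and Wang [7] later combined such rates with global convergence.

In the motivating application, however, the quantity of interest is the number of evaluations spent on the entire mixed-integer problem. The purpose of this paper is to determine that number in the convex case, where a declaration of infeasibility can be made globally valid.

Let $n=p+d$, let $G=\mathbb Z^p\times\mathbb R^d$, and write $x=(z,w)$ with $z\in\mathbb R^p$. Let $B\subset\mathbb R^n$ be a box with side lengths $b_1,\dots,b_n$, where the bounds on $z$ are integers and $b_j>0$ for $j>p$. We consider

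$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g_i(x)\ge0,\quad i\in\mathcal I=\{1,\dots,t\},\qquad X=B\cap G, \tag{1.1}$$

where $f$ and the $-g_i$ are finite convex functions on $\mathbb R^n$. Fixing $z$ gives a *fiber* of $X$. There are $N=\prod_{j\le p}(1+b_j)$ fibers. As in [8], we measure infeasibility by

$$v(x)=\sum_{i\in\mathcal I}\max\{-g_i(x),0\}.$$

Let $v^*=\min_Xv$, and let $f^*$ be the least value of $f$ among the minimizers of $v$ on $X$; compare [10]. A point $x\in X$ is an *$\epsilon$-solution* if

$$v(x)\le v^*+\epsilon\quad\text{and}\quad f(x)\le f^*+\epsilon. \tag{1.2}$$

Such a point either satisfies the constraints to within $\epsilon$ or shows that (1.1) is infeasible. An *evaluation* returns the value and a subgradient of $f$ and of each $-g_i$ at one point of $B$.

For $p=0$ the optimal number of evaluations is of order $d\log(1/\epsilon)$ [17]. For $p>0$, the standard algorithms are outer approximation [12, 13] and branch and bound, possibly with early termination of the subproblems [16]. The best general evaluation bound known to us is that of the centerpoint method of Oertel [19] and Basu and Oertel [5]. Each of its cuts removes at least a fraction $2^{-p}/(d+1)$ of the total volume of the fibers, which leads to

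$$O\big(2^p(d+1)(\log N+d\log(1/\epsilon))\big) \tag{1.3}$$

evaluations. The lower bounds of Basu [3] and of Basu, Jiang, Kerger and Molinaro [4] are linear in $d$, and these works leave open whether the quadratic dependence in (1.3) is necessary. (See [14] for the related model in which only function values are available.) Oertel conjectured that the fraction can be raised to $2^{-p}(d/(d+1))^d$, which would remove the factor $d+1$. The conjecture has been established for sets that are sufficiently large in the integer directions [5, 9].

We remove the factor $d+1$ by a different method. If $f$ varies by at most one on $X$, and $v$ by at most one on each fiber, then for $0<\epsilon\le1$ our algorithm finds an $\epsilon$-solution within

$$2^p\big(2+100\ln N+100\,d\ln(8/\epsilon^2)\big) \tag{1.4}$$

evaluations. For $p,d\ge1$, $N\ge4^{p+1}$ and $\epsilon<1/20$, no deterministic method improves (1.4) by more than a constant factor over all boxes with at most $N$ fibers. We also obtain a mixed-integer counterpart of the fast rate in [8]. For strongly convex functions with Lipschitz Hessians, and evaluations that include second derivatives, the optimal count as $\epsilon\to0$ is of order $2^p\log\log(1/\epsilon)$. In this second result, the guarantee on $f$ applies to feasible problems only.

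As in [3, 4, 5, 17], we do not charge for the computations that select the next point. In both of our algorithms these computations include a mixed-integer problem built from past evaluations, and we make no claim about their practical cost.

Section 2 describes the first-order method, and Section 3 proves (1.4) and its analogue for separation oracles. Section 4 treats second derivatives. Section 5 gives the examples that establish optimality. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm.

## 2 A Penalty Cutting-Plane Framework

The method minimizes the penalty function used in [8],

$$\phi(x;\rho)=\rho f(x)+v(x),$$

with one fixed value of $\rho$. It maintains a convex set $K\subset B$ of points that have not been excluded, and cuts it through a suitably central point of $K\cap G$. The new ingredient is the measure of centrality.

For $K\subset B$, $x\in K$ and $u\in\mathbb R^n$, let

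$$\sigma(u,x;K)=\sup_{y\in K}u^T(y-x).$$

The integral of $e^{-\sigma}$ over $u\in\mathbb R^n$ is $n!$ times the volume of the polar of $K-x$. Its minimizer is the Santaló point of $K$, and its logarithm is, up to constants, the universal barrier of Nesterov and Nemirovskii [18]. This integral is unsuitable here. The only region that we can protect from the cuts lies in a single fiber, and this gives no upper bound on the polar volume.

We therefore reduce the dual vector modulo a lattice. Let

$$\Lambda=2\mathbb Z^p\times\{0\},\qquad D=[-1,1)^p\times\mathbb R^d,$$

and define

$$P(u,x;K)=\sup_{\lambda\in\Lambda}e^{-\sigma(u+\lambda,x;K)},\qquad V(x;K)=\int_DP(u,x;K)\,du\in(0,\infty]. \tag{2.1}$$

As a function of $u$, $P$ is $\Lambda$-periodic. It is measurable because it is a countable supremum of continuous functions. Since $D$ is a fundamental domain for $\Lambda$, the integral over $D$ of a nonnegative periodic function is unchanged when that function is translated.

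**Algorithm I: Penalty Cutting-Plane Method**

Initialize: $K_0=B$ and $\rho>0$. For $k=0,1,2,\dots$:

1. Let $V_k^*=\inf\{V(x;K_k):x\in K_k\cap G\}$. If $V_k^*=\infty$, stop. Otherwise choose $x_k\in K_k\cap G$ with $V(x_k;K_k)\le\frac{601}{600}V_k^*$.
2. Evaluate the problem at $x_k$ and obtain a subgradient $a_k$ of $\phi(\cdot;\rho)$. If $a_k=0$, stop.
3. Set $K_{k+1}=\{x\in K_k:a_k^T(x-x_k)<0\}$.

On stopping, or when the evaluation budget is exhausted, return the iterate with the least value of $\phi$.

Cuts through mixed-integer centers of other kinds appear in [5, 15], and measuring progress by the minimum of a barrier is familiar from Vaidya's method [22]. We also use the parity argument associated with the theorem of Doignon, Bell and Scarf [11, 6, 20]. Two points of $G$ belong to the same *parity class* if their integer parts agree modulo 2. There are $2^p$ classes, and the midpoint of two points in one class belongs to $G$.

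## 3 Evaluation Bounds for Feasible and Infeasible Problems

We make the following assumptions. The second can be arranged by scaling, and it makes $\epsilon$ a relative accuracy.

**Assumptions 3.1**

(a) *(Convexity) The functions $f$ and $-g_i$, $i\in\mathcal I$, are finite and convex on $\mathbb R^n$.*

(b) *(Scaling) We have $\max_Xf-\min_Xf\le1$, and $\max_Fv-\min_Fv\le1$ for every fiber $F$ of $X$.*

The analysis does not require every cut to remove a fixed fraction of the volume. Instead, we show that $V(x_k;K_k)$ grows by a fixed factor between any two visits to the same parity class. We begin by bounding the range in which this growth can occur.

For $\tau\in(0,1]$, a *$\tau$-box* is a set $\{z\}\times W$, where $z\in\mathbb Z^p$ and $W$ is a box with side lengths $\tau b_{p+1},\dots,\tau b_n$. Let

$$V_{\min}=\frac{2^n}{N\prod_{j>p}b_j}.$$

**Lemma 3.2** *Let $K\subset B$. Then $V(x;K)\ge V_{\min}$ for all $x\in K$. If $K$ contains a $\tau$-box with center $\bar x$, then*

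$$V(\bar x;K)\le N(2/\tau)^d\,V_{\min}.$$

**Proof.** We have $\sigma(u,x;K)\le\sum_jb_j|u_j|$. Taking $\lambda=0$ in (2.1) gives

$$V(x;K)\ge\prod_{j\le p}\int_{-1}^1e^{-b_j|s|}ds\ \prod_{j>p}\frac2{b_j}\ge\prod_{j\le p}\frac2{1+b_j}\ \prod_{j>p}\frac2{b_j}=V_{\min},$$

where we used $e^{-b}\le1/(1+b)$ for $b\ge0$.

If $K$ contains the $\tau$-box, then $\sigma(u+\lambda,\bar x;K)\ge\frac\tau2\sum_{j>p}b_j|u_j|$ for every $\lambda\in\Lambda$, because $\lambda$ has no continuous components. Hence

$$V(\bar x;K)\le2^p\prod_{j>p}\frac4{\tau b_j}=N(2/\tau)^d\,V_{\min}.\qquad\square$$

The next inequality is the heart of the paper. Its constant does not depend on $p$, $d$ or the shape of $K$.

**Lemma 3.3** *Let $K\subset B$ be convex, let $x\in K\cap G$ and $a\in\mathbb R^n$, and let*

$$K'\subset\{y\in K:a^T(y-x)<0\}.$$

*Suppose that $y\in K'\cap G$ is in the parity class of $x$, and set $m=(x+y)/2$. Then*

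$$2V(m;K)\le V(x;K)+\tfrac{74}{75}V(y;K'). \tag{3.1}$$

**Proof.** We may assume that the right-hand side is finite. Write

$$P_x(u)=P(u,x;K),\qquad P_m(u)=P(u,m;K),\qquad P_y(u)=P(u,y;K').$$

The vector $h=(y-x)/2$ belongs to $G$, so $\lambda^Th\in2\mathbb Z$ for all $\lambda\in\Lambda$. Therefore

$$\chi(u)=\operatorname{dist}(u^Th,\,2\mathbb Z)\in[0,1]$$

is $\Lambda$-periodic.

The definition of $\sigma$ and the inclusion $K'\subset K$ give

$$\sigma(u,x;K)=\sigma(u,m;K)+u^Th,\qquad\sigma(u,y;K')\le\sigma(u,m;K)-u^Th.$$

Thus, for every $u'\in u+\Lambda$,

$$P_x(u)+P_y(u)\ge2\cosh(u'^Th)\,e^{-\sigma(u',m;K)}\ge2\cosh(\chi(u))\,e^{-\sigma(u',m;K)}.$$

Taking the supremum over $u'$ yields

$$2P_m(u)\le P_x(u)+\frac{P_y(u)}{\cosh\chi(u)}. \tag{3.2}$$

We now use the cut to show that a fixed share of the integral of $P_y$ comes from the periodic set $A=\{u:\chi(u)\ge\frac12\}$. Since $y\in K'$, we have $a^Th<0$, and we may rescale $a$ so that $a^Th=-1$. Then $\sigma(a,y;K')\le a^T(x-y)=2$. By subadditivity of $\sigma$ in its first argument,

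$$P_y(u+a)\ge e^{-2}P_y(u)\quad\text{for all }u.$$

Moreover, $\chi(u+a)=1-\chi(u)$, so $u\notin A$ implies $u+a\in A$. Translation invariance gives

$$\int_{D\cap A}P_y=\int_D\mathbf 1_A(u+a)P_y(u+a)\,du\ge e^{-2}\int_{D\setminus A}P_y.$$

Hence $\int_{D\cap A}P_y\ge V(y;K')/(1+e^2)$. Integrating (3.2) over $D$, we obtain

$$2V(m;K)\le V(x;K)+\left(1-\frac{1-1/\cosh(1/2)}{1+e^2}\right)V(y;K').$$

The fraction equals $0.01349\ldots>1/75$, which proves (3.1). $\square$

We can now count iterations. The following result uses only Steps 1 and 3, so it holds for arbitrary vectors $a_k$.

**Lemma 3.4** *Let $Q$ be a $\tau$-box. Algorithm I does not stop in Step 1 while $Q\subset K_k$. The number of iterates $x_k$ for which $Q\subset K_k$ is at most*

$$\kappa(\tau)=2^p\big(2+100\ln N+100\,d\ln(2/\tau)\big).$$

**Proof.** The center of $Q$ belongs to $G$. If $Q\subset K_k$, Lemma 3.2 therefore shows that $V_k^*$ is finite and that $V_k=V(x_k;K_k)$ satisfies

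$$V_{\min}\le V_k\le\tfrac{601}{600}N(2/\tau)^d\,V_{\min}. \tag{3.3}$$

Suppose that $j<k$ and that $x_j$ and $x_k$ belong to the same parity class. Their midpoint $m$ lies in $K_j\cap G$, so $V(m;K_j)\ge\frac{600}{601}V_j$ by the choice of $x_j$. Lemma 3.3, with $K=K_j$, $K'=K_k$ and $a=a_j$, gives

$$V_k\ge\tfrac{75}{74}\big(2V(m;K_j)-V_j\big)\ge\tfrac{75}{74}\cdot\tfrac{599}{601}\,V_j\ge e^{1/100}\,V_j.$$

By (3.3), each class contains at most $1+100\ln\big(\frac{601}{600}N(2/\tau)^d\big)$ of the iterates in question. Summing over the $2^p$ classes completes the proof. $\square$

It remains to identify a $\tau$-box that survives until the problem is solved. This gives our main result.

**Theorem 3.5** *Suppose that Assumptions 3.1 hold and that $0<\epsilon\le1$. Run Algorithm I with $\rho=\epsilon/2$ and a budget of*

$$2^p\big(2+100\ln N+100\,d\ln(8/\epsilon^2)\big)$$

*evaluations. Then the returned point $\hat x$ is an $\epsilon$-solution of (1.1), whether or not the problem is feasible. In particular, $v(\hat x)>\epsilon$ proves infeasibility, and this outcome occurs whenever $v^*>\epsilon$.*

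**Proof.** Let $x^*\in X$ satisfy $v(x^*)=v^*$ and $f(x^*)=f^*$, and let $F$ be its fiber. For $\tau=\epsilon^2/4$, the set $Q=x^*+\tau(F-x^*)$ is a $\tau$-box contained in $B$. The function $\phi(\cdot;\rho)$ is convex and varies by at most 2 on $F$. Therefore

$$\phi(x;\rho)\le\bar\phi\triangleq\rho f^*+v^*+\epsilon^2/2\quad\text{for all }x\in Q.$$

If $\phi(x_k;\rho)>\bar\phi$, the subgradient inequality gives $a_k^T(x-x_k)<0$ on $Q$. Consequently, until an iterate has value at most $\bar\phi$, the algorithm does not stop and $Q\subset K_k$. By Lemma 3.4, such an iterate occurs within $\kappa(\tau)$ evaluations, which is the stated budget. Hence

$$\rho\,(f(\hat x)-f^*)+(v(\hat x)-v^*)\le\epsilon^2/2.$$

Since $v(\hat x)\ge v^*$, this implies $f(\hat x)\le f^*+\epsilon$. Since $f^*-f(\hat x)\le1$, it also implies $v(\hat x)\le v^*+\epsilon/2+\epsilon^2/2\le v^*+\epsilon$. The last assertion follows from $v^*\le v(\hat x)\le v^*+\epsilon$. $\square$

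The method thus needs no switch between feasibility and optimality, and it evaluates the functions only at points that satisfy the integrality restrictions. When $\log N=O(d\log(1/\epsilon))$, its cost is of the same order as the worst-case cost of solving $2^p$ continuous problems.

### 3.1 Constraints Given by a Separation Oracle

The results in [3, 4, 5] are stated for a slightly different model, which Lemma 3.4 also covers. Let $B=[-R,R]^n$ with $R$ a positive integer. The task is to minimize a convex function $f$ over $C\cap G$, where $C\subset B$ is closed and convex. At a point $x\notin C$, the oracle returns $a$ such that $a^T(y-x)<0$ for all $y\in C$. At $x\in C$, it reports membership and returns $f(x)$ and a subgradient $a$. We use this vector in Step 2 and return the best feasible iterate.

**Corollary 3.6** *Suppose that the fiber of an optimal solution $x^*$ contains a $d$-dimensional cube $S\subset C$ of half-side $r$, and that $f$ is $M$-Lipschitz on this fiber in the $\ell_\infty$ norm. For $0<\epsilon\le2MR$, the method finds $\hat x\in C\cap G$ with $f(\hat x)\le f(x^*)+\epsilon$ within*

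$$2^p\left(2+100\,p\ln(2R+1)+100\,d\ln\frac{2R}r+100\,d\ln\frac{2MR}\epsilon\right) \tag{3.4}$$

*oracle calls.*

**Proof.** Let $\theta=\epsilon/(2MR)$ and $Q=x^*+\theta(S-x^*)$. This is a $\tau$-box with $\tau=\theta r/R$. It lies in $C$, and $f\le f(x^*)+\epsilon$ on it. Thus $Q$ strictly satisfies every cut made at an infeasible point, or at a feasible point with $f>f(x^*)+\epsilon$. Apply Lemma 3.4 with $N=(2R+1)^p$. $\square$

The lower bounds in [3, 4] for this model are of order $2^pd\log(R/r)$ and $2^pd\log(MR/\epsilon)$, once these ratios exceed an absolute constant. In that range, (3.4) is optimal whenever its term in $p\ln(2R+1)$ is not dominant, for example when $d\ge p$ and $r\le1$. When that term dominates, a gap of at most order $p$ remains for the cube $[-R,R]^n$. We do not close it.

## 4 Fast Convergence with Second Derivatives

In [8], the curvature of the constraints is what makes rapid infeasibility detection possible. We now show that it has the same effect on an entire mixed-integer problem. Write $c_i=-g_i$ and let $t\ge1$. In this section an evaluation also returns the Hessians, and Assumptions 3.1 are replaced by the following.

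**Assumptions 4.1** *The functions $f$ and $c_i$, $i\in\mathcal I$, are twice differentiable on $\mathbb R^n$. There are constants $\mu,L>0$ such that their Hessians are bounded below by $\mu I$ and are $L$-Lipschitz continuous.*

Second-order cuts have been used in outer approximation [21], and quadratic constraint models give local convergence of order $3/2$ on degenerate continuous problems [1]. For our purposes the models must be global underestimators that are both strongly convex and locally accurate to third order.

Let $h$ be one of the functions $f,c_1,\dots,c_t$, and let $r_0=\mu/(4L)$. Given an evaluated point $x_j$, set

$$q(s)=h(x_j)+\nabla h(x_j)^Ts+\tfrac12s^T\nabla^2h(x_j)s-\tfrac\mu4\|s\|^2-\tfrac L6\|s\|^3$$

and

$$h^j(x_j+s)=\tfrac\mu4\|s\|^2+\max_{\|y\|\le r_0/2}\{q(y)+\nabla q(y)^T(s-y)\}. \tag{4.1}$$

**Lemma 4.2** *Under Assumptions 4.1, the function $h^j$ is strongly convex with modulus $\mu/2$, and lies between $h$ and its linearization at $x_j$. Moreover,*

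$$h(x)-h^j(x)\le\tfrac L3\|x-x_j\|^3\quad\text{if }\ \|x-x_j\|\le\mu/(8L). \tag{4.2}$$

**Proof.** Strong convexity is clear from (4.1), and the choice $y=0$ shows that $h^j$ is at least the linearization. The function $\psi(s)=h(x_j+s)-\frac\mu4\|s\|^2$ is convex, and Taylor's theorem gives

$$q(s)\le\psi(s)\le q(s)+\tfrac L3\|s\|^3.$$

Choosing $y=s$ in (4.1) proves (4.2).

It remains to show that each affine function $A_y(s)=q(y)+\nabla q(y)^T(s-y)$ in (4.1) lies below $\psi$. On the ball $\|s\|\le r_0$ we have $\nabla^2q(s)\succeq(\mu/2-L\|s\|)I\succeq(\mu/4)I$, and so

$$\psi(s)-A_y(s)\ge\tfrac\mu8\|s-y\|^2\ge0.$$

On the boundary of the ball this difference is at least $\mu r_0^2/32=Lr_0^3/8$, whereas at $s=y$ it is at most $Lr_0^3/24$. By convexity along rays from $y$, it remains positive outside the ball. $\square$

At iteration $k\ge1$ we use the accumulated models

$$f_k=\max_{j<k}f^j,\qquad c_{i,k}=\max_{j<k}c_i^j,\qquad v_k=\sum_{i\in\mathcal I}\max\{c_{i,k},0\}.$$

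**Algorithm II: Second-Order Outer Approximation**

Initialize: choose $\epsilon>0$ and evaluate the problem at some $x_0\in X$. For $k=1,2,\dots$:

a. Let $x_k$ minimize $f_k$ among the minimizers of $v_k$ on $X$. Set $\underline v_k=v_k(x_k)$ and $\underline f_k=f_k(x_k)$.

b. Evaluate the problem at $x_k$ and set $E_k=\max\{v(x_k)-\underline v_k,\ f(x_k)-\underline f_k\}$.

c. If $E_k\le\epsilon$, return $x_k$.

The numbers $\underline v_k$ are nondecreasing and at most $v^*$, so a positive value certifies infeasibility. As before, we compare two visits to one parity class.

**Lemma 4.3** *Suppose that Assumptions 4.1 hold. Let $1\le j<k$, let $x_j$ and $x_k$ belong to the same parity class, and set $s=\|x_k-x_j\|$. Then:*

(a) *If $\underline v_j>0$, then $\underline v_k\ge\underline v_j+\mu s^2/8$. If $\underline v_k=0$, then $\underline f_k\ge\underline f_j+\mu s^2/8$.*

(b) *In all cases, $\mu s^2/8\le E_j$.*

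**Proof.** The midpoint $m$ of $x_j$ and $x_k$ lies in $X$. Every model $h=f_l$ or $h=c_{i,l}$ satisfies

$$h(m)\le\tfrac12\big(h(x_j)+h(x_k)\big)-\mu s^2/16. \tag{4.3}$$

The same inequality holds for $h=v_l$ if $v_l(m)>0$. To see this, apply (4.3) to a term that is positive at $m$, and convexity to the other terms.

For (a), suppose first that $\underline v_j>0$. Then $v_j(m)\ge\underline v_j>0$ and $v_j(x_k)\le\underline v_k$, so (4.3) for $v_j$ gives the claim. If $\underline v_k=0$, then $v_j$ vanishes at $x_j$ and $x_k$, and hence at $m$. Therefore $f_j(m)\ge\underline f_j$. Since $f_j(x_k)\le\underline f_k$, the claim follows from (4.3) for $f_j$.

For (b), if $\underline v_k>0$, then $v_k(m)\ge\underline v_k>0$, and (4.3) for $v_k$ yields

$$\mu s^2/8\le v(x_j)-\underline v_k\le E_j.$$

If $\underline v_k=0$, suppose that $\mu s^2/8>E_j$. For every $i$ we have $c_{i,k}(x_k)\le0$ and $c_{i,k}(x_j)\le v(x_j)\le E_j$. By (4.3), $c_{i,k}(m)<0$, and so $v_k(m)=0$. Part (a) gives $f_k(x_j)\le\underline f_j+E_j\le\underline f_k+E_j$. Then (4.3) gives $f_k(m)<\underline f_k$, contradicting the choice of $x_k$. $\square$

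To state the resulting bound, let $H=tL$ and

$$\Delta=v^*+\max_Xf-\min_{x\in X}\{f(x_0)+\nabla f(x_0)^T(x-x_0)\}.$$

**Theorem 4.4** *Under Assumptions 4.1, Algorithm II terminates within*

$$1+2^p\left(4+\frac{512H^2\Delta}{\mu^3}+\log_{3/2}\log_8\Big(8+\frac{\mu^3}{H^2\epsilon}\Big)\right) \tag{4.4}$$

*evaluations. The returned point satisfies $v\le v^*+\epsilon$. If (1.1) is feasible, it also satisfies $f\le f^*+\epsilon$.*

**Proof.** The accuracy statements follow from the stopping test, because $\underline v_k\le v^*$ always, and $\underline f_k\le f^*$ when $v^*=0$.

Fix a parity class and consider consecutive visits $1\le j<k$ to it. Call such a pair *long* if $s=\|x_k-x_j\|>\mu/(8H)$. At most one pair has $\underline v_j=0<\underline v_k$. For every other pair, Lemma 4.3(a) provides an increase of $\mu s^2/8$ in either $\underline f$ or $\underline v$. These increases telescope to at most $\Delta$, by Lemma 4.2. There are therefore at most $1+512H^2\Delta/\mu^3$ long pairs.

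Let $\bar E_k=64H^2E_k/\mu^3$. If a pair is not long, then (4.2) gives

$$E_k\le Hs^3/3, \tag{4.5}$$

and hence $\bar E_k\le1/24$. Thus at most $3+512H^2\Delta/\mu^3$ visits to the class are needed to reach $\bar E\le1/8$.

Once $\bar E_j\le1/8$, Lemma 4.3(b) shows that the next pair is not long. Combining that lemma with (4.5), we obtain

$$\bar E_k\le\tfrac{\sqrt8}3\,\bar E_j^{3/2}\le\bar E_j^{3/2}.$$

After $l$ further visits, $\bar E\le8^{-(3/2)^l}$. The stopping test is therefore satisfied as soon as $(3/2)^l\ge\log_8(8+\mu^3/(H^2\epsilon))$. Summing over the classes and counting $x_0$ gives (4.4). $\square$

No constraint qualification or strict complementarity condition enters this bound. It also does not deteriorate as the problem approaches the boundary between feasibility and infeasibility.

## 5 Worst-Case Examples

An *$\epsilon$-test* is a deterministic method that distinguishes problems with $v^*=0$ from problems with $v^*>\epsilon$. It may evaluate the functions anywhere in $B$, including at fractional $z$, and it must be correct whichever subgradients are returned. A method that produces $x\in X$ with $v(x)\le v^*+\epsilon$ yields an $\epsilon$-test with at most one more evaluation.

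The first two examples adapt constructions of Nemirovski and Yudin [17] and of [3, 4] to this decision problem. The third gives a mixed-integer version of the doubly logarithmic lower bound known in continuous optimization [2].

**Example 1.** Fix $T\ge1$. We answer $T$ rounds of $d$ queries on $[-1,1]^d$, building a convex function $h$ as the maximum of a growing list of pieces. Round $r=0,\dots,T-1$ has a cube $Q_r$ with center $\xi^r$ and half-side $\ell_r=4^{-r}$, and a slope $s_r=5^{-r}/2$. We start with $Q_0=[-1,1]^d$.

At the start of round $r$, add the piece $s_r(\|w-\xi^r\|_\infty-\ell_r)$. When $\bar w$ is queried, choose the coordinate $i$ that maximizes $|\bar w_i-\xi_i^r|$ among those not yet used in the round. Let $\gamma_i\in\{\pm1\}$ be the sign of $\bar w_i-\xi_i^r$, chosen arbitrarily if this is zero. Add the piece

$$s_r\big(\gamma_i(w_i-\xi_i^r)+\ell_r/2\big),$$

and return the value and a subgradient of the current maximum. After $d$ queries, set

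$$Q_{r+1}=\{w:-\ell_r\le\gamma_i(w_i-\xi_i^r)\le-\ell_r/2,\ \ i=1,\dots,d\}.$$

All pieces constructed so far are nonpositive on $Q_{r+1}$. During an unfinished round the same is true with the remaining signs chosen arbitrarily. Thus $h$ is always nonpositive on a cube of half-side at least $4^{-T}$. Since $h$ is $\frac12$-Lipschitz in the $\ell_\infty$ norm, $h\le1$ on $Q_0$.

Later pieces do not alter the answer at $\bar w$. For pieces of the same round, this follows from the choice of $i$. For later rounds, let $\delta=\|\bar w-\xi^r\|_\infty$. The returned value is at least

$$s_r\max\{\ell_r/2,\ \delta-\ell_r\}\ge s_r(\delta+\ell_r)/5=s_{r+1}(\delta+\ell_r).$$

A piece from a later round is $s_{r+1}$-Lipschitz and nonpositive somewhere in $Q_r$, so it does not exceed this value at $\bar w$. Since $h$ only increases, the returned subgradient also remains valid.

Finally, all returned values exceed $20^{-T}$. We may therefore *close* the construction at any time by adding the constant piece $20^{-T}$, after which $h$ is fixed.

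**Example 2.** Let $B=[0,1]^p\times[-1,1]^d$ and $f=0$. For each $\zeta\in\{0,1\}^p$, run a separate copy $h_\zeta$ of Example 1. Let $\delta_\zeta$ be the affine function equal to $\|z-\zeta\|_1$ on $[0,1]^p$, and impose the single constraint

$$c(z,w)=\max\Big\{0,\ \max_\zeta\,[h_\zeta(w)-2\delta_\zeta(z)]\Big\}\le0.$$

Assign each query to a vertex $\zeta$ that minimizes $\delta_\zeta(z)$. Every other vertex is at distance at least $1/2$ and contributes a nonpositive term, so the query can be answered from $h_\zeta$ alone. On the fiber $z=\zeta$ we have $v=\max\{h_\zeta,0\}\in[0,1]$, and Assumptions 3.1 hold.

Close each copy once it has received $dT$ queries. If a test stops after fewer than $2^pdT$ evaluations, some copy is still open, and the current problem is feasible. Closing all copies produces a problem with the same answers and $v^*\ge20^{-T}$. Hence $2^pdT$ evaluations are necessary when $20^{-T}>\epsilon$.

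For the dependence on $N$, use $p-1$ binary variables and $z_p\in[0,4^T]$. For each of the $2^{p-1}$ binary vectors, run the one-dimensional version of Example 1 in the variable $2z_p/4^T-1$. Every interval of half-length $4^{-T}$ in $[-1,1]$ contains a point corresponding to an integer $z_p$, so an open copy again has a feasible point. Multiply the constraint by $20^T$. It does not depend on $w$, so Assumptions 3.1 still hold, and closing all copies gives $v^*\ge1$. Thus $2^{p-1}T$ evaluations are necessary for every $\epsilon<1$, on a box with at most $2^p4^T$ fibers.

**Theorem 5.1** *Let $p,d\ge1$, $N\ge4^{p+1}$ and $0<\epsilon<1/20$. Consider the problems that satisfy Assumptions 3.1 and have at most $N$ fibers. The smallest worst-case number of evaluations of an $\epsilon$-test for this class is*

$$\Theta\big(2^p(\log N+d\log(1/\epsilon))\big),$$

*with absolute constants.*

**Proof.** The upper bound is Theorem 3.5. In the first part of Example 2, the largest $T$ with $20^{-T}>\epsilon$ satisfies $T\ge\frac12\log_{20}(1/\epsilon)$. In the second part, take $T=\lfloor\log_4(N/2^p)\rfloor\ge\frac14\log_4N$. The larger of the two lower bounds is at least half their sum. $\square$

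**Example 3.** Let $d\ge1$, $B=[0,1]^p\times[-1,1]^d$ and $f(x)=\frac12\|x\|^2$. We build one constraint $c\le0$, starting from

$$c(z,w)=\pi(z)+\|w\|^2,\qquad\pi(z)=\sum_{i=1}^pz_i(z_i-1).$$

Fix a smooth radial function $\omega$ that equals one on the ball of radius $1/2$ and has compact support in the open unit ball. Let $\ell_{j+1}=\ell_j^3$, where $\ell_0\le1/2$ is chosen below.

For each vertex $\zeta\in\{0,1\}^p$ we maintain an index $j$ and an open ball $U_j$ of radius $\ell_j$ about a point $(\zeta,\xi_j)$. This ball contains no previous query, and on it $c=\pi(z)+\|w-\xi_j\|^2$. Initially $j=0$ and $\xi_0=0$, so the balls of different vertices are disjoint.

Queries outside these balls are answered with the current $c$. When a query falls in $U_j$, obtain $\xi_{j+1}$ by moving the first coordinate of $\xi_j$ a distance $\ell_j^3$ away from the query. Before answering, add to $c$ the term

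$$\omega(y)\big(\|w-\xi_{j+1}\|^2-\|w-\xi_j\|^2\big)=\ell_j^4\,\omega(y)\,(\ell_j^2\pm2y_{p+1}),\qquad y=\frac{x-(\zeta,\xi_j)}{\ell_j}.$$

The ball $U_{j+1}$ misses the query and lies in the region where $\omega(y)=1$, so the stated properties persist. To *close* a vertex, add $\ell_j^4\omega(y)$ and make no further changes there. Neither operation affects earlier answers.

The second and third derivatives of a term of index $j$ have operator norm at most $C\ell_j$, for an absolute constant $C$. Since $\sum_j\ell_j\le2\ell_0$, choosing $2C\ell_0\le1$ ensures Assumptions 4.1 with $\mu=L=t=1$. On the fiber $z=\zeta$, the convex function $c$ is stationary at $\xi_j$. Its minimum there is zero if the vertex is open and $\ell_j^4$ if it is closed.

**Theorem 5.2** *There is an absolute constant $C'$ such that, for $d\ge1$ and all sufficiently small $\epsilon$, every $\epsilon$-test for problems on $[0,1]^p\times[-1,1]^d$ satisfying Assumptions 4.1 with $\mu=L=t=1$ requires at least*

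$$2^p\big(\log_3\ln(1/\epsilon)-C'\big)$$

*evaluations in the worst case. This holds even if evaluations return derivatives of all orders.*

**Proof.** In Example 3, let $T$ be the largest integer with $\ell_T^4>\epsilon$. Since $\ell_T=\ell_0^{3^T}$, we have $T\ge\log_3\ln(1/\epsilon)-C'$. Close each vertex when its index reaches $T$. A query increases at most one index, so after fewer than $2^pT$ queries some vertex is open and the problem is feasible. Closing all vertices gives a problem with the same answers and $v^*\ge\ell_T^4>\epsilon$. $\square$

For these problems $\Delta\le2n+1$, so the upper bound (4.4) is $O(2^p(n+\log\log(1/\epsilon)))$. Its dependence on $\epsilon$, including the coefficient $2^p$, is therefore optimal up to an absolute constant.
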